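\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\En}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\ind}[1]{\mathbf{I}\left\{#1\right\}}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\brho}{{\boldsymbol{\rho}}}
\newcommand{\beps}{{\boldsymbol{\epsilon}}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Mhat}{{\widehat{\cM}}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Rel}{\mathbf{Rel}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{BISTRO Revisited: A Short Proof of Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

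\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Rakhlin and Sridharan on BISTRO, an oracle-efficient algorithm for contextual bandits with i.i.d.\ contexts and arbitrary costs. The relaxation, the algorithm and the regret bound are unchanged, and the policy class is arbitrary. The minimax and symmetrization arguments of the original proof are replaced by one fact: the larger of two independent random signs has mean $1/2$. The proof also shows that one oracle call per round suffices when the oracle returns a minimizer.
\end{abstract}

\section{Introduction}

In a \emph{contextual bandit} problem, a learner repeatedly sees side information, takes an action, and is told the cost of that action alone. The learner competes with a class of policies, which is typically too large to enumerate and is accessed through an empirical risk minimization (ERM) oracle. Rakhlin and Sridharan \cite{RS16} showed that, when the contexts are i.i.d.\ and can be sampled, $d$ oracle calls per round are enough to handle $d$ actions and arbitrary costs. The purpose of this paper is to give a simpler proof of their theorem.

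The scenario is as follows. Round $t=1,\ldots,n$ begins with a context $x_t\in\X$, drawn independently from a distribution $P_x$. The learner forms a distribution $q_t$ on the $d$ actions and plays $\pred_t\sim q_t$. Of Nature's cost vector $c_t\in[0,1]^d$, only the entry $c_t(\pred_t)$ is revealed. Performance relative to a nonempty class $\F$ of policies $\X\to\{1,\ldots,d\}$ is measured by
\begin{align}
\label{eq:regret}
\Reg=\sum_{t=1}^n q_t^\tr c_t-\inf_{f\in\F}\sum_{t=1}^n c_t(f(x_t)).
\end{align}
The theorem of \cite{RS16} states that a certain potential function, or \emph{relaxation}, is admissible, that the algorithm BISTRO certifies this, and that consequently $\En[\Reg]\le 2\sqrt{2dn\Rad_n}$. Here $\Rad_n$ is the expected Rademacher complexity of $\F$.

The work in that proof lies in bounding the value of a one-round game. The minimax theorem is used to pass to distributions over cost estimates. An independent copy of the estimate is introduced, the difference is symmetrized with a random sign, and the supremum is split in two. Finally, an auxiliary random vector converts the single sign into $d$ independent signs. The scheme comes from \cite{RSS12,RS15}. Syrgkanis et al.\ \cite{SLKS16} and Banihashem et al.\ \cite{BHSS23} refined it to obtain $n^{2/3}$ rates for finite classes, and their proofs also pass through symmetrization of the one-round game. For finite classes, Buzaglo and Hazan \cite{BuH26} have since reached $\widetilde O(n^{2/3})$ without sampling access to $P_x$, and Banihashem and Hajiaghayi \cite{BaH26} have reached $\widetilde O(n^{1/2})$ with it. These rates improve on the $n^{3/4}$ of BISTRO. They concern other algorithms, however, and take longer arguments. We know of no earlier proof of the BISTRO theorem that is simpler than the original.

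Our proof rests on two observations.
\begin{itemize}
\item BISTRO plays an optimal move in the one-round game, so it is enough to exhibit one good move. The action of the \emph{leader}, the best policy on the estimated past and a simulated future, is such a move. No duality is needed.
\item To check this, only two policies matter: the leaders before and after the current cost is added. If they take different actions, their costs differ by at most $1$. But then they also receive independent noise terms $\pm2$, and the larger of these has mean exactly $1$.
\end{itemize}
The resulting argument is Lemma~\ref{lem:leader}, whose proof has two displayed lines. The remaining steps (unbiased estimation, the price of exploration, averaging over the simulated future, and telescoping) are routine. They follow \cite{RS16}, as does the use of convexity in the lemma, and we prove them in full.

Following a perturbed leader is of course an old idea \cite{Han57,KV05}. Rakhlin, Shamir and Sridharan \cite{RSS12} derived methods of this type from relaxations and random playout, and their treatment of the $\ell_1/\ell_\infty$ problem compares the two largest coordinates of a perturbed cumulative loss. For binary labels, explicit playout strategies appear in \cite{CBS11} and descend from an observation of Cover; see \cite{RS16tut}. The analysis in \cite{BuH26} also weighs a change of leader against one round of noise, through the gap between the best hypotheses for the two labels. What we add is the identity in \eqref{eq:signs} as a direct certificate for the BISTRO relaxation, with its exact constant, for every $d$ and every $\F$.

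\section{Notation}

We write $[d]=\{1,\ldots,d\}$ and $a_{s:t}=(a_s,\ldots,a_t)$. The simplex of distributions on $[d]$ is $\Delta_d$, its vertices are $\e_1,\ldots,\e_d$, and $\mathbf 1=\sum_j\e_j$. Indicators are written $\ind{\cdot}$, and $M_t$ is column $t$ of a matrix $M$. The symbols $\beps,\beps_1,\beps_2,\ldots$ stand for independent vectors, each uniform on $\{\pm1\}^d$. As usual, suprema over $\F$ and tie-breaking rules are assumed measurable.

\section{Setup}
\label{sec:setup}

The costs $c_{1:n}$ may be any fixed sequence. More generally, $c_t$ may be any function of $x_{1:t}$ and of a random seed of Nature, which is independent of the contexts and of the learner's randomness. Costs that also react to the learner's past actions are treated in Section~\ref{sec:reactive}.

On the contexts $x_{1:n}$, the class $\F$ reduces to the finite set of $d\times n$ matrices
\[
\Mhat=\Mhat[x_{1:n}]=\big\{[\e_{f(x_1)},\ldots,\e_{f(x_n)}]: f\in\F\big\}.
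\]
A \emph{value-of-ERM oracle} takes $x_{1:n}$ and $Y\in\reals^{d\times n}$ and reports $\min_{M\in\Mhat}\sum_t M_t^\tr Y_t$. The benchmark in \eqref{eq:regret} is this value at $Y=[c_1,\ldots,c_n]$. The complexity of the class is measured by
\[
\Rad(\F;x_{1:n})=\En_{\beps_{1:n}}\max_{M\in\Mhat}\sum_{t=1}^n M_t^\tr\beps_t,
\qquad \Rad_n=\En_{x_{1:n}}\Rad(\F;x_{1:n}).
\]

\section{Relaxations for Partial Information}

We recall the framework of \cite{RS16}. The record of round $t$ is $I_t=(x_t,q_t,\pred_t,c_t(\pred_t))$. A \emph{strategy} chooses $q_t$ from $I_{1:t-1}$, $x_t$ and, possibly, fresh randomness. A \emph{relaxation} assigns a real number $\Rel(I_{1:t})$ to each history, for $0\le t\le n$.

The relaxation satisfies the \emph{initial condition} if, for all fixed $x_{1:n}$ and $c_{1:n}$ and every strategy (in particular, every fixed sequence $q_{1:n}$),
\begin{align}
\label{eq:initial}
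\En\,\Rel(I_{1:n})\ge-\min_{M\in\Mhat}\sum_{t=1}^n M_t^\tr c_t .
\end{align}
A strategy is \emph{admissible} for such a relaxation if, for all $t\in[n]$ and all $I_{1:t-1}$,
\begin{align}
\label{eq:recursive}
\En_{x_t}\sup_{c_t\in[0,1]^d}\En\big[c_t(\pred_t)+\Rel(I_{1:t})\big]\le\Rel(I_{1:t-1}),
\end{align}
where the inner expectation is over the learner's draws on round $t$. The relaxation itself is \emph{admissible} if \eqref{eq:initial} holds and \eqref{eq:recursive} holds with $\inf_{q_t\in\Delta_d}$ placed before the supremum. This is the case whenever it has an admissible strategy in which $q_t$ is determined by $I_{1:t-1}$ and $x_t$.

\begin{lemma}[\cite{RS16}]
\label{lem:telescope}
Every admissible strategy satisfies $\En[\Reg]\le\Rel(\emptyset)$.
\end{lemma}

The proof is a telescoping sum, given in Section~\ref{sec:proofs}.

\section{The BISTRO Algorithm}

Fix $\gamma\in(0,1/d)$. The record $I_t$ determines the importance-weighted estimate
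\begin{align}
\label{eq:estimate}
\tilde c_t=\frac{c_t(\pred_t)}{q_t(\pred_t)}\,\e_{\pred_t},
\qquad\text{for which}\qquad
\En_{\pred_t\sim q_t}\,\tilde c_t(j)=c_t(j)\,\ind{q_t(j)>0}.
\end{align}
Estimates for the past and noise for the future make up the matrix
\[
\tilde Y^{(t)}=\big[\tilde c_1,\ldots,\tilde c_t,\;2\gamma^{-1}\beps_{t+1},\ldots,2\gamma^{-1}\beps_n\big].
\]
We can now state the main result of \cite{RS16}.

\begin{theorem}
\label{thm:main}
The relaxation
\begin{align}
\label{eq:relaxation}
\Rel(I_{1:t})=\En_{(x,\beps)_{t+1:n}}\max_{M\in\Mhat}\Big\{-\sum_{s=1}^n M_s^\tr\tilde Y^{(t)}_s\Big\}+(n-t)d\gamma
\end{align}
is admissible, and BISTRO (Algorithm~\ref{alg}) is an admissible strategy for it. With $\gamma=\sqrt{2\Rad_n/(nd)}$, BISTRO satisfies
\[
\En[\Reg]\le 2\sqrt{2d\cdot n\cdot\Rad_n}.
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{BISTRO \cite{RS16}, with parameter $\gamma\in(0,1/d)$}\label{alg}
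\begin{algorithmic}[1]
\FOR{$t=1,\ldots,n$}
\STATE Receive $x_t$. Sample a fresh \emph{playout} $\brho=(x,\beps)_{t+1:n}$, with contexts i.i.d.\ from $P_x$.
\STATE Using $d$ oracle calls, find any $q_t^*(\brho)\in\Delta_d$ that minimizes
\[
q\mapsto\max_{j\in[d]}\Big\{q^\tr\e_j-\min_{M\in\Mhat}\Big\{\gamma\sum_{s\ne t}M_s^\tr\tilde Y^{(t)}_s+M_t^\tr\e_j\Big\}\Big\}.
\]
\STATE Play $\pred_t\sim q_t=(1-d\gamma)\,q_t^*(\brho)+\gamma\mathbf 1$, and form $\tilde c_t$ by \eqref{eq:estimate}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Three remarks on the statement are in order. First, the last term of \eqref{eq:relaxation} is printed as $(n-t)\gamma$ in the arXiv statement of the theorem, while the proof and the regret bound there use $(n-t)d\gamma$. The former is a misprint.\footnote{Take $\F=\{f\}$ and $c_t=\mathbf 1-\e_{f(x_t)}$. BISTRO pays $(d-1)\gamma$ per round while the first term of \eqref{eq:relaxation} stays at zero. An allowance of $\gamma$ per round therefore fails for $d\ge3$.} Second, if the prescribed $\gamma$ is at least $1/d$, the bound is at least $2n$ and holds for any method; if $\Rad_n=0$, it is read as the limit $\gamma\downarrow0$. Third, the appendix of \cite{RS16} analyzes an \emph{averaged} version of the algorithm, in which $\En_\brho\, q_t^*(\brho)$ replaces $q_t^*(\brho)$ in line~4. Our proof covers both versions at once.

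The following lemma is the heart of the proof. One should think of $A(M)$ as the score of a policy on all rounds other than $t$, and of $v$ as the cost vector on round $t$.

\begin{lemma}
\label{lem:leader}
Fix $x_{1:n}$, $t\in[n]$ and a function $A:\Mhat\to\reals$. Let $L$ be a maximizer of $A$, and put
\[
\phi(v)=\max_{M\in\Mhat}\{A(M)-M_t^\tr v\},\qquad v\in\reals^d.
\]
\begin{itemize}
\item[(a)] If any two coordinates of $v$ differ by at most $1$, then $L_t^\tr v+\phi(v)\le\En\,\phi(2\beps)$.
\item[(b)] If $q^*$ minimizes $\max_j\{q^\tr\e_j+\phi(\e_j)\}$ over $q\in\Delta_d$, then $(q^*)^\tr v+\phi(v)\le\En\,\phi(2\beps)$ for all $v=\theta\e_j$ with $\theta\in[0,1]$ and $j\in[d]$.
\end{itemize}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:leader}}]
(a) Let $M$ attain the maximum in $\phi(v)$. The columns $L_t$ and $M_t$ are standard basis vectors, so the signs $L_t^\tr\beps$ and $M_t^\tr\beps$ are identical if $L_t=M_t$ and independent otherwise. The larger of two independent signs has mean $1/2$. Hence
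\begin{align}
\label{eq:signs}
(L_t-M_t)^\tr v\;\le\;\ind{L_t\ne M_t}\;=\;\En\max\{-2L_t^\tr\beps,\,-2M_t^\tr\beps\}.
\end{align}
Adding $A(M)$ and using $A(M)\le A(L)$ gives
\[
L_t^\tr v+\phi(v)\;\le\;\En\max\{A(L)-2L_t^\tr\beps,\;A(M)-2M_t^\tr\beps\}\;\le\;\En\,\phi(2\beps).
\]
(b) Since $L_t\in\Delta_d$ is a candidate in the minimization, (a) gives the claim at every $v=\e_j$. At $v=0$ the claim is (a) itself. Convexity of $\phi$ extends it to the segment between $0$ and $\e_j$.
\end{proof}

Theorem~\ref{thm:main} follows by averaging part (b) over the playout. The details are in Appendix~\ref{sec:main_proof}.

\section{Extensions}

We record three further consequences of the argument. None of them is needed for Theorem~\ref{thm:main}.

\subsection{One oracle call per round}
\label{sec:one_call}

The proof of Theorem~\ref{thm:main} uses $q_t^*(\brho)$ only through the inequality in Lemma~\ref{lem:leader}(b). By part (a), the leader's action satisfies the same inequality. The theorem therefore remains true if line~3 of the algorithm is replaced by
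\[
q_t^*(\brho)=L_t,\qquad L\in\operatorname*{argmin}_{M\in\Mhat}\sum_{s\ne t}M_s^\tr\tilde Y^{(t)}_s .
\]
This is Follow the Perturbed Leader with uniform exploration. It makes one call per round to an oracle that returns a minimizing policy.

\subsection{Optimization-based relaxations}

When ERM is hard, \cite{RS16} propose optimizing over a larger set of matrices. Let $\widetilde\cM[x_{1:n}]\supseteq\Mhat[x_{1:n}]$ be a compact set of matrices with columns in $\Delta_d$. For $L,M\in\widetilde\cM$, $w=L_t-M_t$ and $v=\theta\e_j$ with $\theta\in[0,1]$, we may replace \eqref{eq:signs} by
\[
w^\tr v\le|w(j)|\le\En|w^\tr\beps|=\En\max\{-2L_t^\tr\beps,\,-2M_t^\tr\beps\}.
\]
The middle step holds because $w(j)=\En[\beps(j)\,w^\tr\beps]$, and the last because $2\max\{a,b\}=a+b+|a-b|$. Only such $v$ are used in Lemma~\ref{lem:leader}(b), and enlarging the set preserves the initial condition. Thus Theorem~\ref{thm:main} holds with $\widetilde\cM$ in place of $\Mhat$ in the relaxation, in the algorithm and in $\Rad_n$. The benchmark is unchanged.

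\subsection{Costs that react to the learner}
\label{sec:reactive}

Suppose that $c_t$ may also depend on the learner's draws before round $t$. Condition \eqref{eq:recursive} already allows for this. Lemma~\ref{lem:telescope}, which \cite{RS16} state for a given sequence $c_{1:n}$, does not, because the best policy may now be correlated with the estimation errors. Lemma~\ref{lem:leader} controls this effect too.

\begin{lemma}
\label{lem:reactive}
Against such costs, BISTRO with $\gamma$ as in Theorem~\ref{thm:main} has $\En[\Reg]\le3\sqrt{2dn\Rad_n}$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reactive}}]
Let $v_t=\gamma(c_t-\tilde c_t)$. Since $q_t(j)\ge\gamma$ for all $j$, the coordinates of $v_t$ lie in $[\gamma-1,\gamma]$. Using the actual contexts, and signs independent of the game, define
\[
H_t=\En\max_{M\in\Mhat}\Big\{-\sum_{s\le t}M_s^\tr v_s-2\sum_{s>t}M_s^\tr\beps_s\Big\}.
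\]
Condition on $x_{1:n}$, $\beps_{t+1:n}$, Nature's seed and the learner's draws before round $t$. This fixes $c_t$, the function $A(M)=-\sum_{s<t}M_s^\tr v_s-2\sum_{s>t}M_s^\tr\beps_s$ and its maximizer $L$, so $L_t^\tr v_t$ has conditional mean zero. Taking expectations in Lemma~\ref{lem:leader}(a) with $v=v_t$ gives $H_t\le H_{t-1}$. Hence $H_n\le H_0=2\Rad_n$.

Inequality \eqref{eq:telescope} below uses only \eqref{eq:recursive} and remains valid. Since $c_t=\tilde c_t+\gamma^{-1}v_t$,
\[
\En[\Reg]\le\En\Big[\sum_{t=1}^n q_t^\tr c_t+\Rel(I_{1:n})\Big]+\frac{H_n}{\gamma}
\le\Rel(\emptyset)+\frac{2\Rad_n}{\gamma}=3\sqrt{2dn\Rad_n}.\qedhere
\]
\end{proof}

\section{Open Problems and Future Directions}

Lemma~\ref{lem:leader} uses the range of the cost estimates and ignores their variance. The faster rates of \cite{SLKS16,BHSS23,BaH26} exploit the fact that large estimates are rare. It would be interesting to know whether a comparison of two policies can also shorten the proof of the near-optimal rate in \cite{BaH26}. We also do not know whether the constant $3$ in Lemma~\ref{lem:reactive} can be lowered to $2$.

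\section{Proofs}
\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:telescope}}]
The context $x_t$ is independent of the past, and $c_t$ does not depend on the learner's draws on round $t$. So \eqref{eq:recursive} gives $\En[q_t^\tr c_t]=\En[c_t(\pred_t)]\le\En\,\Rel(I_{1:t-1})-\En\,\Rel(I_{1:t})$. Summing over $t$,
\begin{align}
\label{eq:telescope}
\En\Big[\sum_{t=1}^n q_t^\tr c_t+\Rel(I_{1:n})\Big]\le\Rel(\emptyset).
\end{align}
Given $x_{1:n}$ and Nature's seed, the costs are fixed. Applying \eqref{eq:initial} conditionally shows that the left side is at least $\En[\Reg]$.
\end{proof}

\begin{thebibliography}{BHSS23}

\bibitem[BaH26]{BaH26}
K.~Banihashem and M.~Hajiaghayi.
Near-optimal regret for oracle-efficient adversarial contextual bandits.
arXiv:2611.17109, 2026.

\bibitem[BHSS23]{BHSS23}
K.~Banihashem, M.~Hajiaghayi, S.~Shin, and M.~Springer.
An improved relaxation for oracle-efficient adversarial contextual bandits.
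In \emph{NeurIPS}, 2023. arXiv:2310.19025.

\bibitem[BuH26]{BuH26}
G.~Buzaglo and E.~Hazan.
Oracle-efficient online classification with stochastic inputs and adversarial outputs.
arXiv:2609.33760, 2026.

\bibitem[CBS11]{CBS11}
N.~Cesa-Bianchi and O.~Shamir.
Efficient transductive online learning via randomized rounding.
arXiv:1106.2429, 2011.

\bibitem[Han57]{Han57}
J.~Hannan.
Approximation to Bayes risk in repeated play.
In \emph{Contributions to the Theory of Games}, volume~3, pages 97--139, 1957.

\bibitem[KV05]{KV05}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[RS15]{RS15}
A.~Rakhlin and K.~Sridharan.
Hierarchies of relaxations for online prediction problems with evolving constraints.
In \emph{COLT}, 2015. arXiv:1503.01212.

\bibitem[RS16a]{RS16}
A.~Rakhlin and K.~Sridharan.
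BISTRO: An efficient relaxation-based method for contextual bandits.
In \emph{ICML}, 2016. arXiv:1602.02196.

\bibitem[RS16b]{RS16tut}
A.~Rakhlin and K.~Sridharan.
A tutorial on online supervised learning with applications to node classification in social networks.
arXiv:1608.09014, 2016.

\bibitem[RSS12]{RSS12}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and localize: From value to algorithms.
arXiv:1204.0870, 2012.

\bibitem[SLKS16]{SLKS16}
V.~Syrgkanis, H.~Luo, A.~Krishnamurthy, and R.~E. Schapire.
Improved regret bounds for oracle-based adversarial contextual bandits.
In \emph{NeurIPS}, 2016. arXiv:1606.00313.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main_proof}

\paragraph{Admissibility: initial condition}
Fix $x_{1:n}$ and $c_{1:n}$. By \eqref{eq:estimate}, $\En\,\tilde c_t\le c_t$ coordinatewise under any strategy. For each $M\in\Mhat$ we thus have
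$\En\,\Rel(I_{1:n})\ge-\sum_t M_t^\tr\En\,\tilde c_t\ge-\sum_t M_t^\tr c_t$, which is \eqref{eq:initial}.

\paragraph{Admissibility: recursion}
Fix $I_{1:t-1}$. Given $x_t$ and a playout $\brho$, let $\phi_\brho$ be the function of Lemma~\ref{lem:leader} for $A(M)=-\gamma\sum_{s\ne t}M_s^\tr\tilde Y^{(t)}_s$. The matrices $\tilde Y^{(t)}$ and $\tilde Y^{(t-1)}$ differ only in column $t$, so the definition \eqref{eq:relaxation} reads
\begin{align}
\Rel(I_{1:t})&=\gamma^{-1}\,\En_\brho\,\phi_\brho(\gamma\tilde c_t)+(n-t)d\gamma,\label{eq:after}\\
\Rel(I_{1:t-1})&=\gamma^{-1}\,\En_{x_t}\En_{\brho,\beps}\,\phi_\brho(2\beps)+(n-t+1)d\gamma.\label{eq:before}
\end{align}
Now fix $x_t$ and $c_t$, and let $\bar q=\En_\brho\, q_t^*(\brho)$. Line~3 of the algorithm is exactly the minimization in Lemma~\ref{lem:leader}(b). Averaging that inequality over $\brho$ gives
\begin{align}
\label{eq:averaged}
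\bar q^{\,\tr}v+\En_\brho\,\phi_\brho(v)\le\En_{\brho,\beps}\,\phi_\brho(2\beps)
\qquad\text{for all } v=\theta\e_j,\ \theta\in[0,1],\ j\in[d].
\end{align}
Both BISTRO and its averaged version have $q_t(j)\ge\gamma$ for all $j$, and $\En\, q_t=(1-d\gamma)\bar q+\gamma\mathbf 1$. The first property shows that $\En\,\tilde c_t=c_t$, and that every realization of $\gamma\tilde c_t$ is one of the vectors $v$ in \eqref{eq:averaged}. The second shows that $\En\,c_t(\pred_t)\le\bar q^{\,\tr}c_t+d\gamma$. Therefore
\begin{align*}
\En\big[c_t(\pred_t)+\Rel(I_{1:t})\big]
&\le\En\big[\bar q^{\,\tr}\tilde c_t+\Rel(I_{1:t})\big]+d\gamma\\
&\le\gamma^{-1}\,\En_{\brho,\beps}\,\phi_\brho(2\beps)+(n-t+1)d\gamma,
\end{align*}
where the last step applies \eqref{eq:after} and \eqref{eq:averaged} to each realization of $\tilde c_t$. The right side does not depend on $c_t$, and by \eqref{eq:before} its mean over $x_t$ is $\Rel(I_{1:t-1})$. This proves \eqref{eq:recursive} for both versions. In the averaged version $q_t$ is determined by $I_{1:t-1}$ and $x_t$, so the relaxation is admissible as well.

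\paragraph{Regret bound}
By Lemma~\ref{lem:telescope} and the symmetry of the signs,
\[
\En[\Reg]\le\Rel(\emptyset)=\frac{2\Rad_n}{\gamma}+nd\gamma,
\]
which equals $2\sqrt{2dn\Rad_n}$ at $\gamma=\sqrt{2\Rad_n/(nd)}$. \qed

\end{document}
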